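\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,bm}

\begin{document}

\title{The information capacity of ontology based annotations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the lattice gas model of Hoyle and Brass an object belongs to a leaf of an ontology and is annotated with a random selection of the terms that apply to it. We ask which ontology with $E$ links makes the annotation most informative about the leaf, and in particular whether it is a tree. We let each applicable term be selected independently with probability $p$, exclude mis-annotation, and maximize the mutual information over all rooted directed acyclic graphs and all class probabilities. As $E\to\infty$ the maximum is $\log(\kappa E)+o(1)$, and we determine $\kappa$ to within $0.5\%$ for every $p$. Below $p_c=\log(9/2)/\log 7=0.7729\ldots$ trees are not optimal: $\kappa=1/2$, and almost every term of a large optimal ontology is a leaf with exactly two parents. At $p_c$ the optimal structure changes discontinuously. For $p\ge0.78$ trees are asymptotically optimal among all ontologies. Whenever $1/(1-p)$ is within $1/6$ of an integer $k\ge5$ we obtain $\kappa$ exactly, and show that the branching number locks to $k$.
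\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

An annotation is useful to the extent that it tells its reader what kind of object has been annotated. When the terms come from an ontology, such as the Gene Ontology \cite{Ashburner}, many of them apply to any one object and usually only some are recorded. The links of the ontology then protect the reader against omissions, because a missing term can be partly replaced by its ancestors. A designer may spend these links on a single hierarchy, or may give terms several parents, as in faceted classification \cite{Ranganathan}. It is natural to ask which is the better use of them.

The statistics of annotations have been studied empirically by Kalankesh {\it et al.} \cite{Kalankesh} and Tib\'ely {\it et al.} \cite{Tibely}. Hoyle and Brass \cite{HB} related such statistics to the ontology graph by treating term selection as an ideal lattice gas. They argued that an effective ontology will be tree-like, and optimized a thermodynamic potential over the depth of a regular tree whose branching number is given. Here we keep their annotator, but let both the choice of a tree and its branching number be outcomes of the optimization.

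\subsection{Ontologies as information channels}

The information retrieved per object is defined in \cite{HB} by adding the information contents of the selected terms. This is a reasonable measure of the annotator's effort. It does not measure what the reader learns, since a term implies all of its ancestors. For that purpose we regard the ontology as a channel from the class of an object to its annotation, and calculate the Shannon capacity.

Related ideas have appeared before. Chi and Mytkowicz \cite{Chi} measured the mutual information between tags and documents in a folksonomy. Clark and Radivojac \cite{Clark} removed the redundancy between a term and its ancestors when scoring predicted annotations. Alterovitz {\it et al.} \cite{Alterovitz} used information content to propose changes to an existing ontology, and Ferrer i Cancho and Sol\'e \cite{Ferrer} optimized an unstructured vocabulary for communication. To our knowledge the capacity has not previously been maximized over ontology graphs.

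Suppose that classes are leaves, that no inapplicable term is ever selected, and that each applicable term is selected independently with probability $p\in(0,1)$. Write
\begin{equation}
q=1-p\,,\qquad z=p/q\,,\qquad b=1+z=1/q\,,\qquad w=p\,q^{q/p}\,,
\label{eq:notation}
\end{equation}
so that $z$ is the fugacity of the lattice gas. Let $C_E$ be the largest capacity of an ontology with at most $E$ links. We call a sequence of such ontologies an {\it optimal family} if their capacities are $C_E-o(1)$ as $E\to\infty$ at fixed $p$. We prove the following.
\begin{enumerate}
\item[(i)] For every $p$ we have $C_E=\log(\kappa E)+o(1)$, where
\begin{equation}
0.995\,\max(\tfrac12,w)\;\le\;\kappa\;\le\;\max(\tfrac12,w)\,.
\label{eq:allp}
\end{equation}
\item[(ii)] We have $\kappa=1/2$ if and only if $p\le p_c=\log(9/2)/\log7$. For $p<p_c$, all but $o(E)$ terms of any optimal family are leaves with exactly two parents. As $p$ passes $p_c$ the limiting fraction of terms with several parents jumps from $1$ to $1/8$.
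\item[(iii)] For $p\ge0.78$ there is an optimal family of trees, and in every optimal family only $o(E)$ terms have several parents. In this range $\kappa=w$ if and only if $z$ is an integer, and regular trees with branching number $1+z$ are then asymptotically optimal.
\item[(iv)] If $|1+z-k|\le1/6$ for an integer $k\ge5$, then $\kappa=w^q(k-1)^p/k$, and all but $o(E)$ terms of any optimal family have either no children or exactly $k$. For a fixed offset $|1+z-k|<1/2$ and large $k$, this formula for $\kappa$ holds if the offset is below $2-\sqrt3$ and fails if it is above.
\end{enumerate}

In Section \ref{sec:theory} we express the capacity of a tree through an elastic energy. In Section \ref{sec:dag} we reduce general ontologies to trees. Section \ref{sec:opt} establishes (i)--(iv), and then treats the inhomogeneous fields of \cite{HB}. Section \ref{sec:disc} discusses the scope of the results. Three longer inequalities are proved in the appendices.

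\section{Information theory of the annotation process}\label{sec:theory}

An ontology $\mathcal H$ is a finite Directed Acyclic Graph (DAG) with a single root and $E(\mathcal H)$ links. Its nodes are the terms. The class $X$ of an object is a leaf, drawn from a prior $\pi$, and the applicable terms are $X$ and its ancestors. Let $\mathcal N_t$ be the probability that $t$ is applicable. In the maximum entropy lattice gas of \cite{HB} the annotation $Y$ contains each applicable term independently with probability
\begin{equation}
p_t=\frac{z\mathcal N_t^{-\lambda}}{1+z\mathcal N_t^{-\lambda}}\,.
\label{eq:pt}
\end{equation}
Hoyle and Brass infer from observed Zipf exponents that $\lambda$ is close to zero in real data. Until Section \ref{sec:lambda} we take $\lambda=0$, so that $p_t=p$. We define
\begin{equation}
C(\mathcal H)=\sup_\pi I(X;Y)\,,\qquad S(\mathcal H)=e^{C(\mathcal H)}\,,\qquad C_E=\max_{E(\mathcal H)\le E}C(\mathcal H)\,.
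\label{eq:cap}
\end{equation}
Here $I$ is the mutual information in nats. We write $H$ for entropy and $h$ for the binary entropy function, and use their standard properties \cite{Cover} freely.

The quantity $S$ is the effective number of classes that annotations distinguish, and is at most the number of leaves. It is non-decreasing in $p$, because a smaller $p$ can be simulated by discarding selected terms at random. The weight $w=e^{-h(p)/p}$ also increases with $p$, since $d\log w/dp=-p^{-2}\log q$.

\subsection{The most specific selected term}

Let the ontology be a tree $T$ with root $r$. Let $D$ be the deepest selected term other than $r$, with $D=r$ if there is none, and put $P_t=P(D=t)$. Given $D$, the rest of the annotation is independent of $X$. Thus $I(X;Y)=H(D)-H(D|X)$.

We can generate $D$ by walking up from $X$ and tossing a coin at each term $t\ne r$ until one is selected. The walk visits $t$ with probability $P_t/p$, and each toss contributes $h(p)$ to $H(D|X)$. Hence $H(D|X)=\sum_{t\ne r}P_t\,h(p)/p$. Setting $w_r=1$, and $w_t=w$ otherwise, we obtain
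\begin{equation}
I(X;Y)=\sum_tP_t\log\frac{w_t}{P_t}\;\le\;\log\big(1+wE(T)\big)\,,
\label{eq:identity}
\end{equation}
by Jensen's inequality. Each link of a tree is therefore worth at most $w$ classes. The same weight occurs in the capacity $\log(1+w)$ of the binary Z-channel \cite{Golomb}. The device of writing the conditional entropy as a linear function of the output probabilities goes back to Muroga \cite{Muroga}.

\subsection{Capacity as an elastic energy}

The probabilities $P_t$ cannot be chosen freely. If $c$ runs over the children of a non-leaf term $t$, then $P_t=q\sum_cP_c$ for $t\ne r$, and $P_r=z^{-1}\sum_cP_c$. For $M>0$ define the {\it loads} $x_t=MP_t/w_t$. As $M$ and $\pi$ vary, the leaves take arbitrary non-negative loads, not all zero, and the remaining loads follow from
\begin{equation}
x_t=q\sum_cx_c\quad(t\ne r)\,,\qquad x_r=\frac wz\sum_cx_c\,.
\label{eq:loads}
\end{equation}
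Let $\psi(x)=x\log x-x+1$. This is convex and non-negative, and vanishes only at $x=1$. Eq.(\ref{eq:identity}) gives
\[
\sum_tw_t\big(1-\psi(x_t)\big)=M\big(1-\log M+I(X;Y)\big)\,,
\]
whose maximum over $M$ is $e^{I(X;Y)}$. Maximizing also over $\pi$, we find
\begin{equation}
S(T)=1+wE(T)-U(T)\,,\qquad U(T)=\min_x\Big[\psi(x_r)+w\sum_{t\ne r}\psi(x_t)\Big]\,,
\label{eq:strain}
\end{equation}
with the minimum taken over non-negative loads obeying Eq.(\ref{eq:loads}).

We can read $U$ as the energy of a strained network in which each term prefers unit load. Consider a term $t\ne r$ with $k$ children. By convexity $\psi(x_t)+\sum_c\psi(x_c)$ is least when the children have a common load, and differentiation shows this load to be $(qk)^{-q/(1+q)}$. Consequently
\begin{equation}
\psi(x_t)+\sum_c\psi(x_c)\;\ge\;g(k)=k+1-(b+1)(qk)^{1/(1+q)}\,.
\label{eq:g}
\end{equation}
The function $g$ is convex and non-negative, and vanishes only at $k=b$. It follows that $g(k)$ and $g(k)/k$ both decrease for $k<b$ and increase for $k>b$. The fugacity thus sets a natural branching number $b=1+z$, and a tree is frustrated when $b$ is not an integer.

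Finally, the {\it $k$-star}, a root with $k$ leaves, reveals the class with probability $p$ and otherwise reveals nothing. It has $S=k^p$. The tree with a single term has $S=1$.

\section{From trees to general ontologies}\label{sec:dag}

\subsection{Decomposition into blocks}

Let $\mathcal H$ have $m_1$ terms with one parent, $m_2$ with at least two, and $m_3$ with at least three. Then $E(\mathcal H)\ge m_1+2m_2+m_3$. Delete every link that enters a term with several parents. What remains is a forest of $m_2+1$ trees $T_i$, with $m_1$ links in total. We call these trees {\it blocks}.

Let $J$ be the index of the block containing $X$. The applicable terms are those on the path from $X$ to the root of $T_J$, together with the ancestors of that root in $\mathcal H$. Given $J$, the selections among these ancestors are independent of $X$ and of the selections on the path. Therefore
\[
I(X;Y)\le H(J)+I(X;Y|J)\le\sum_iP(J=i)\log\frac{S(T_i)}{P(J=i)}\,.
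\]
Jensen's inequality and Eq.(\ref{eq:identity}) now give
\begin{equation}
S(\mathcal H)\;\le\;\sum_iS(T_i)\;\le\;1+wm_1+m_2\,.
\label{eq:blocks}
\end{equation}

\subsection{Two parents suffice to identify a block}\label{sec:facets}

The bound above gives the reader $J$ for nothing. We now show that two parents per block can supply $J$ almost without error.

Fix a tree $T$ and a large $E$, and choose $s=2^a$ with $\sqrt E\le s<2\sqrt E$. Introduce $s$ row terms, labelled by the binary strings of length $a$. For each pair of positions and each of the four values of the two bits, introduce a facet term. This is a child of the root, and a parent of all rows having those two bits. Introduce $s$ column terms, with their own facet terms, in the same way. So far we have used $O(\sqrt E\log^2E)$ links.

For each row $i$ and column $j$ with $(j-i)\bmod s<n$, attach a copy of $T$ whose root has that row and that column as its parents. Take the largest $n$ that the budget allows. Then $1\le n\le s$, and the number of copies is $sn=(1-o(1))E/(E(T)+2)$. Let the copy $J$ be uniformly distributed, and use the optimal prior of $T$ within it.

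Each of the $2a$ bits that specify $J$ is revealed by any one of $a-1$ applicable facet terms. Hence $H(J|Y)\le2aq^{a-1}\log2=o(1)$, and
\[
I(X;Y)=H(J)+I(X;Y|J)-H(J|Y)=\log(sn)+C(T)-o(1)\,.
\]
In the other direction, the blocks of any ontology satisfy $\sum_i(E(T_i)+2)\le E(\mathcal H)+2$. Combining this with Eq.(\ref{eq:blocks}), we conclude that the following limit exists and is given by
\begin{equation}
\kappa=\lim_{E\to\infty}\frac{e^{C_E}}E=\sup_T\frac{S(T)}{E(T)+2}\,,
\label{eq:kappa}
\end{equation}
where $T$ runs over finite rooted trees. The single term shows that $\kappa\ge1/2$, and Eq.(\ref{eq:identity}) shows that $\kappa\le\max(\frac12,w)$.

\section{Determination of the optimal ontology}\label{sec:opt}

\subsection{Regular trees and caterpillars}

Consider first a regular tree with branching number $k\ge2$, depth $L$ and uniform prior. As a channel this is a layered erasure channel in the sense of Tse and Yates \cite{Tse}. The information is $\log k$ times the mean depth of $D$, that is,
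\begin{equation}
I(X;Y)=\Big(L-\frac{1-q^L}z\Big)\log k\,,\qquad \frac{e^{I(X;Y)}}{E(T)}\to(k-1)k^{-1/p}\quad{\rm as}\;L\to\infty\,.
\label{eq:regular}
\end{equation}
For comparison, the retrieved information of \cite{HB} is $\frac12pL(L+1)\log k$. When $k=1+z$ the limit in Eq.(\ref{eq:regular}) equals $w$, so the regular tree asymptotically meets the bound in Eq.(\ref{eq:identity}).

For other values of $z$ it is convenient to work without the root. A {\it branch} $B$ is a rooted tree of $|B|$ terms, with non-negative loads that obey $x_t=q\sum_cx_c$ at every non-leaf term, including the top one. We denote the load at the top by $y$.

A $k$-ary {\it caterpillar} is a branch whose non-leaf terms form a path and have $k$ children each. Put
\begin{equation}
u=\log\frac{k-1}z\,,\qquad\xi_I=e^{pu}\,,\qquad\xi_L=e^{-qu}\,,
\label{eq:xi}
\end{equation}
so that $z\xi_I=(k-1)\xi_L$, and give every leaf the load $\xi_L$. The loads along the path then converge geometrically to $\xi_I$. As the path grows, the mean of $\psi$ over the caterpillar tends to a value $\sigma_k$ given by
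\begin{equation}
1-\sigma_k=\frac{\xi_I(1-pu)+(k-1)\xi_L(1+qu)}k=\frac{\xi_I+(k-1)\xi_L}k\,.
\label{eq:sigmak}
\end{equation}
Placing a root above the caterpillar, we obtain from Eq.(\ref{eq:strain}) and Eq.(\ref{eq:kappa})
\begin{equation}
\kappa\;\ge\;\kappa_k=w(1-\sigma_k)=\frac{w^q(k-1)^p}k\,.
\label{eq:kappak}
\end{equation}
The loss relative to $w$ is small. Using $\log v\le v-1$ we have
\begin{equation}
\sigma_k\le-\log(1-\sigma_k)=q\log(qk)+p\log\frac{pk}{k-1}\le\frac{q^2(b-k)^2}{k-1}\,.
\label{eq:chi}
\end{equation}
If $w>1/2$ then $p>0.77$, because $w=0.496\ldots$ at $p=0.77$. An integer $k$ nearest to $b$ is then at least $4$, and $\sigma_k\le0.23^2/12<0.005$. If $w\le1/2$ we already know that $\kappa=1/2$. This proves (i).

\subsection{The optimal structure as $p$ increases}

We consider four regimes in turn.\newline

\noindent\underline{$\bm{p\le p_c:}$}

\noindent At $p=p_c$ we have $7^p=9/2$, while $6^p=3.994\ldots<4$ and $8^p=4.989\ldots<5$. By concavity $k^p\le1+k/2$ for every positive integer $k$, with equality only at $k=7$. For deeper trees we show in \ref{app:A} that there is a $p_1>p_c$ such that
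\begin{equation}
S(T)\le1+\big(\tfrac12-6\times10^{-6}\big)E(T)\qquad{\rm if}\;p<p_1\;{\rm and}\;T\;{\rm has\;depth}\ge2\,.
\label{eq:deep}
\end{equation}
Eq.(\ref{eq:kappa}) then gives $\kappa=1/2$ for all $p\le p_c$.

If $p<p_c$ the inequality for stars is always strict, and $k^p/k\to0$. Hence there is a $\delta>0$ with $S(T)\le1+(\frac12-\delta)E(T)$ for every tree. Summing over blocks,
\[
S(\mathcal H)\le1+\tfrac12E(\mathcal H)-\delta m_1-\tfrac12m_3\,.
\]
An optimal family therefore has $m_1=o(E)$ and $m_3=o(E)$, and so has at most $E/2+o(E)$ terms. It also has at least $S(\mathcal H)=E/2-o(E)$ leaves. All but $o(E)$ of its terms are thus leaves with exactly two parents.\newline

\noindent\underline{$\bm p$ {\bf just above} $\bm{p_c:}$}

\noindent For any $p>p_c$ the 7-star gives $\kappa\ge7^p/9>1/2$. Decrease $p_1$, if necessary, so that $6^p<4$ and $8^p<5$ for $p<p_1$. For $p_c<p<p_1$ every tree other than the 7-star then has $S(T)\le\frac12(E(T)+2)$. Hence $\kappa=7^p/9$, and
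\[
S(\mathcal H)\le\kappa\big(E(\mathcal H)+2\big)-\big(\kappa-\tfrac12\big){\sum_i}'\big(E(T_i)+2\big)\,,
\]
where the sum is over blocks that are not 7-stars. In an optimal family all but $o(E)$ terms therefore lie in 7-star blocks, and the fraction of terms with several parents tends to $1/8$. This completes the proof of (ii).\newline

\noindent\underline{$\bm{p\ge0.78:}$}

\noindent Define the ground state energy per term of a large branch by
\begin{equation}
\sigma=\lim_{n\to\infty}\;\inf\Big\{\frac1{|B|}\sum_{t\in B}\psi(x_t)\;:\;|B|\ge n\,,\;y\le\tfrac65\Big\}\,,
\label{eq:sigma}
\end{equation}
and put $\tau=w(1-\sigma)$. An integer $k$ nearest to $b$ is now at least $5$, and has $\xi_I<6/5$. Eq.(\ref{eq:chi}) gives $\sigma\le\sigma_k\le0.22^2/16<0.0031$. Since $w>0.5088$, we have $2\tau>1.0144$.

Trees attain $\tau$ for every large budget. To see this, take a large branch that nearly attains $\sigma$, and hang one copy of it from each non-root term of a path that descends from the root. The loads on the path are at most $y/z<1$, and the root load is also below $1$, so each of these terms has $\psi\le1$. By Eq.(\ref{eq:strain}), letting first the path and then the branch grow gives trees with at most $E$ links and $S\ge(\tau-o(1))E$.

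For the converse we must show that closing off a block with a second parent cannot release enough strain to pay for the extra link. Define the excess energy of a branch by $V(B)=\sum_{t\in B}(\psi(x_t)-\sigma)$. In \ref{app:B} we prove that every branch, whatever its size and top load, satisfies
\begin{equation}
V(B)\ge-\rho\,y/z\,,\qquad\rho=0.011\,.
\label{eq:merge}
\end{equation}
Apply this to the branches $B_c$ below the root of a tree $T$. By Eq.(\ref{eq:loads}) and Eq.(\ref{eq:strain}),
\begin{eqnarray}
S(T)&=&\tau E(T)+\max_x\Big[1-\psi(x_r)-w\sum_cV(B_c)\Big]\nonumber\\
&\le&\tau E(T)+\max_{x_r}\big[1-\psi(x_r)+\rho x_r\big]\;=\;\tau E(T)+e^\rho\,.
\label{eq:treebound}
\end{eqnarray}
We now sum over blocks and use $e^\rho<1.0111$. For every ontology this gives
\begin{equation}
S(\mathcal H)\;\le\;\tau m_1+e^\rho(m_2+1)\;\le\;\tau E(\mathcal H)+1.02-0.003\,m_2\,.
\label{eq:dagbound}
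\end{equation}
Thus $\kappa=\tau$, and trees form an optimal family. In every optimal family $m_2=o(E)$, and the first inequality then forces $m_1=E-o(E)$.

Let $k_t$ denote the number of children of a non-leaf term $t$. Each term of a branch occurs in at most two of the inequalities (\ref{eq:g}), so
\begin{equation}
\sum_{t\in B}\psi(x_t)\;\ge\;\frac12\sum_{t\;{\rm non\mbox{-}leaf}}g(k_t)\;\ge\;\frac{|B|-1}2\,\min_{k=1,2,\ldots}\frac{g(k)}k\,.
\label{eq:frustration}
\end{equation}
If $z$ is not an integer this shows that $\sigma>0$, and so $\kappa<w$. If $z$ is an integer, Eq.(\ref{eq:regular}) shows that $\kappa=w$ and that regular trees attain it as $L\to\infty$. This proves (iii).\newline

\noindent\underline{$\bm{1+z}$ {\bf near an integer} $\bm{k\ge5:}$}

\noindent Write $b=k+\theta$ and $\vartheta=|\theta|$, and suppose first that $\vartheta\le1/6$. Then $p>0.78$, so the results of the previous regime apply. Let $n^*(B)$ count the non-leaf terms of $B$ with $k_t\ne k$. In \ref{app:C} we prove that, for some $\delta>0$ depending only on $p$, every branch satisfies
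\begin{equation}
\sum_{t\in B}\big(\psi(x_t)-\sigma_k\big)\;\ge\;\delta\,n^*(B)+d-quy\,,\qquad d=\frac{\xi_I-\xi_L}k\,.
\label{eq:lock}
\end{equation}
It follows that $\sigma=\sigma_k$, and hence $\kappa=\kappa_k$.

To obtain the structure of an optimal family we need a second bound on $V$. Apply Eq.(\ref{eq:merge}) below the top term of $B$, and use $\psi(y)\ge\frac12-y\log2$. This gives $V(B)\ge\frac12-\sigma-(\log2+\rho b/z)y$. Since $|d|<0.02$, averaging with Eq.(\ref{eq:lock}) yields $V(B)\ge\frac12\delta n^*(B)-Ky/z$ for a constant $K>0$. Repeating the steps that led to Eq.(\ref{eq:dagbound}), we find
\[
S(\mathcal H)\le\kappa m_1+e^K(m_2+1)-\tfrac12w\delta\,n^*\,,
\]
where $n^*$ is summed over the branches below the roots of all blocks. In an optimal family $m_2=o(E)$, and so $n^*=o(E)$. At most $E-m_1=o(E)$ links were deleted in forming the blocks. Hence all but $o(E)$ terms of $\mathcal H$ have either no children or exactly $k$.

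The constant $1/6$ is not the best possible. In \ref{app:C} we also prove that, for fixed $\theta$ with $\vartheta<1/2$ and $k\to\infty$,
\begin{equation}
\frac\kappa{\kappa_k}=1+\frac{\gamma(\vartheta)}{k^4}+O(k^{-5})\,,
\label{eq:largek}
\end{equation}
where
\begin{equation}
\gamma(\vartheta)=\left\{\begin{array}{ll}
0\,,&\vartheta\le2-\sqrt3\,,\\
\vartheta-\frac12(1-\vartheta)^2\,,&2-\sqrt3\le\vartheta\le\sqrt2-1\,,\\
\vartheta\big(1-\sqrt{1-2\vartheta}\big)\,,&\sqrt2-1\le\vartheta<\frac12\,.
\end{array}\right.
\label{eq:gamma}
\end{equation}
Moreover, if $\vartheta<2-\sqrt3$ then $\kappa=\kappa_k$ exactly for all large $k$. Since $\gamma>0$ for $\vartheta>2-\sqrt3$, this completes the proof of (iv).\newline

The exact values obtained in the four regimes are
\begin{equation}
\begin{array}{lll}
\kappa=1/2\,,&&0<p\le p_c\,,\\
\kappa=7^p/9\,,&&p_c\le p<p_1\,,\\
\kappa=w\,,&&z=4,5,6,\ldots\,,\\
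\kappa=w^q(k-1)^p/k\,,&&|1+z-k|\le1/6\,,\;k=5,6,7,\ldots\,.
\end{array}
\end{equation}
Each is attained with equal class probabilities, so these values are unchanged if the prior is required to be uniform.

\subsection{The effect of a non-zero value of $\lambda$}\label{sec:lambda}

We now fix $z>0$ and $\lambda\ne0$ in Eq.(\ref{eq:pt}), and define $C_E$ by Eq.(\ref{eq:cap}) using strictly positive priors. In this case there is no transition in $z$:
\begin{equation}
\lim_{E\to\infty}\frac{e^{C_E}}E=\left\{\begin{array}{ll}1\,,&\lambda>0\,,\\1/2\,,&\lambda<0\,.\end{array}\right.
\end{equation}

For $\lambda>0$ take the $E$-star with uniform prior. A leaf is omitted with probability at most $E^{-\lambda}/z$, so $I(X;Y)=\log E-o(1)$. No ontology does better, as it has at most $E$ leaves.

For $\lambda<0$ use the construction of Section \ref{sec:facets} with $T$ a single term. Every facet term has $\mathcal N_t=1/4$, and so has a fixed positive selection probability. As before $I(X;Y)=\log(E/2)-o(1)$.

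For the matching upper bound, call a leaf light if its prior is at most $E^{-1/2}$. An applicable light leaf is selected with probability at most $\varepsilon=zE^{-|\lambda|/2}$. Let $X'$ be the parent of $X$ if $X$ is light and has one parent, and let $X'=X$ otherwise. For large $E$,
\[
I(X;Y)\le H(X')+I(X;Y|X')\le H(X')+h(\varepsilon)+\varepsilon\log E\,.
\]
Apart from the root and at most $\sqrt E$ leaves that are not light, each value of $X'$ can be assigned two links of its own. A leaf with several parents takes two incoming links. A parent takes one incoming link and the link to one of its single-parent leaves. Hence $H(X')\le\log(E/2+\sqrt E+1)$, as required.

\section{Discussion and Conclusions}\label{sec:disc}

When an ontology is judged by the information its annotations carry for a given number of links, whether it should be a tree depends on the annotator. By Eq.(\ref{eq:blocks}), a term with one parent is worth at most $w$ classes. A term with two parents can be worth a whole class, but costs two links. An annotator who records half of the applicable terms has $w=1/4$, and then a large tree loses at least one bit per annotation, asymptotically, against a faceted ontology. An annotator who records nine terms in ten is served as well as possible by a large regular tree with ten children per term.

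This complements the analysis of Hoyle and Brass \cite{HB}. Their potential describes which ontology an ensemble of annotators would choose, whereas the capacity describes which one best informs the reader. The regular trees that they adopted for tractability turn out to be asymptotically optimal among all DAGs when $z$ is an integer of at least four, with branching number fixed by the fugacity. The capacity does not select a balanced tree, however, since caterpillars do equally well there. It therefore does not by itself explain the Zipf's law reported by Kalankesh {\it et al.} \cite{Kalankesh}. The locking of the branching number resembles the locking of commensurate phases in systems with two competing lengths \cite{Bak}.

The location of the transition depends on how links are priced. If each parent after the first costs $c\ge0$ instead of $1$, the argument of Section \ref{sec:dag} gives Eq.(\ref{eq:kappa}) with denominator $E(T)+1+c$. For every positive integer $z$, Eq.(\ref{eq:identity}) and Eq.(\ref{eq:regular}) then yield $\kappa=\max(1/(1+c),w)$.

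We have not determined the optimal structure for $p_1\le p<0.78$, nor the exact value of $\kappa$ there or between the locking intervals, although Eq.(\ref{eq:allp}) confines $\kappa$ closely. We have also placed no limit on the number of terms per annotation. Such a limit, mis-annotation, and the correlations between terms observed by Tib\'ely {\it et al.} \cite{Tibely} would each be a natural addition to the model.

\appendix

\section{}\label{app:A}

We prove Eq.(\ref{eq:deep}). At $p=p_c=0.7729428\ldots$ direct evaluation gives
\[
z=3.404\ldots\,,\quad w=0.5000435\ldots\,,\quad g(4)=0.00356\ldots\,,\quad g(5)=0.0070\ldots\,.
\]
Put $\epsilon=5\times10^{-5}$. By continuity, and the monotonicity noted after Eq.(\ref{eq:g}), the following hold for all $p$ in a neighbourhood of $p_c$ and all integers $k\ge1$:
\[
z<3.5\,,\quad\tfrac12<w<\tfrac12+4.4\times10^{-5}\,,\quad g(k)>3.5\times10^{-3}\,,\quad g(k)>17\epsilon k\,.
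\]

In Eq.(\ref{eq:strain}) assign half of the energy of each term to the family formed by it and its children, and half to the family of its parent, discarding any half that is not used. The family of the root is a $k_r$-star, whose least energy is $1+wk_r-k_r^p$. The other families obey Eq.(\ref{eq:g}). Since $E(T)$ is the sum of the $k_t$,
\begin{equation}
U(T)-\epsilon E(T)\ge\frac12\Big[1+(w-2\epsilon)k_r-k_r^p\Big]+\sum_{t\ne r\;{\rm non\mbox{-}leaf}}\Big[\frac w2g(k_t)-\epsilon k_t\Big]\,.
\label{eq:A1}
\end{equation}
For $v>0$ the maximum of $k^p-vk$ over real $k\ge0$ is $(w/v)^z$. The first contribution in Eq.(\ref{eq:A1}) is therefore at least
\[
\tfrac12\big[1-(1-2\times10^{-4})^{-3.5}\big]>-3.6\times10^{-4}\,.
\]
Each summand in the second exceeds $(\frac14-\frac1{17})\times3.5\times10^{-3}>6\times10^{-4}$, and a tree of depth at least two has at least one summand. Thus $U(T)\ge\epsilon E(T)$, and $S(T)\le1+(w-\epsilon)E(T)$. This gives Eq.(\ref{eq:deep}) near $p_c$. It extends to smaller $p$ because $S$ is non-decreasing in $p$.

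\section{}\label{app:B}

We prove Eq.(\ref{eq:merge}) for $q\le0.22$. The function $\psi(y)/y=\log y-1+1/y$ decreases for $y<1$ and increases for $y>1$. Its values at $0.868$, $1.132$ and $1.2$ are $0.0105\ldots$, $0.0073\ldots$ and $0.0156\ldots$. Since $\sigma<0.0031$, we have
\begin{equation}
\psi(y)\le\rho y\quad{\rm if}\;|y-1|\le0.132\,,\qquad\psi(y)\ge\rho y+\sigma\quad{\rm if}\;y\ge\tfrac65\,.
\label{eq:B1}
\end{equation}

If $y=0$ then all loads vanish and $V(B)>0$. Suppose next that $0<y\le6/5$, and put $B_0=B$ and $y_0=y$. Given $B_{j-1}$, let $n_j$ be an integer nearest to $b/y_{j-1}$, and form $B_j$ by placing $n_j$ copies of $B_{j-1}$ below a new term. By induction $n_j\ge4$, and the new load $y_j=qn_jy_{j-1}$ satisfies $|y_j-1|\le qy_{j-1}/2\le0.132$.

Put $K_j=n_1\cdots n_j$, so that $y_j=q^jK_jy$. The branch $B_j$ contains $K_j$ copies of $B$, and $K_j/K_i$ copies of the term added at step $i$. By Eq.(\ref{eq:B1}),
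\[
\frac{V(B_j)}{K_j}=V(B)+\sum_{i=1}^j\frac{\psi(y_i)-\sigma}{K_i}\le V(B)+\rho y\sum_{i\ge1}q^i=V(B)+\frac{\rho y}z\,.
\]
Also $K_j\le|B_j|\le K_j(|B|+1)$. If the right-hand side were negative, $V(B_j)/|B_j|$ would stay below a negative constant as $j\to\infty$. That would contradict the definition of $\sigma$.

For $y>6/5$ we use induction on $|B|$. The top loads of the branches below the top term sum to $by$, or to zero if there are none. As $b/z=1+1/z$, Eq.(\ref{eq:B1}) gives
\[
V(B)\ge\psi(y)-\sigma-\rho by/z\ge-\rho y/z\,.
\]

\section{}\label{app:C}

We prove Eq.(\ref{eq:lock}) and Eq.(\ref{eq:largek}). If $\theta=0$ then $\sigma_k=d=u=0$, Eq.(\ref{eq:lock}) follows from Eq.(\ref{eq:frustration}), and $\kappa=\kappa_k$. So let $0<\vartheta<1/2$, and let $\pm$ denote the sign of $\theta$. Eq.(\ref{eq:xi}) gives
\[
\frac{\xi_L}{\xi_I}=1+\frac\theta{k-1}\,,\qquad d=-q^2\xi_I\zeta\theta\,,\qquad{\rm where}\quad\zeta=\frac{b^2}{k(k-1)}\,.
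\]

We first expand the energy about that of the caterpillar. Set $\xi_t=\xi_L$ at leaves and $\xi_t=\xi_I$ elsewhere, and use
\[
\psi(x)=\xi\,\psi(x/\xi)+x\log\xi+1-\xi\,.
\]
Summing $x_t=q\sum_cx_c$ over the non-leaf terms shows that $\sum_tx_t\log\xi_t=-quy$. By Eq.(\ref{eq:sigmak}), $1-\sigma_k-\xi_t$ equals $d$ at a leaf and $-(k-1)d$ elsewhere. The number of leaves is $1+\sum(k_t-1)$. We therefore have the identity
\begin{equation}
\sum_{t\in B}\big(\psi(x_t)-\sigma_k\big)=W+d-quy\,,\qquad W=\sum_t\xi_t\psi\Big(\frac{x_t}{\xi_t}\Big)+d\sum_{t\;{\rm non\mbox{-}leaf}}(k_t-k)\,.
\label{eq:C1}
\end{equation}

For a non-leaf term put $i_t=\pm(k_t-k)$, and call $t$ a {\it defect} if $i_t\ge1$. Only defects contribute negatively to $W$. If $\ell_t$ of the children of a defect are leaves, its misfit is
\begin{equation}
R_t=\pm\Big(\sum_c\frac{\xi_c}{\xi_I}-b\Big)=i_t-\vartheta+\frac{\vartheta\,\ell_t}{k-1}\,.
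\label{eq:C2}
\end{equation}
To bound the strain that this causes, we use the convexity inequality
\begin{equation}
\xi\,\psi(x/\xi)\ge s(x-\xi)-\xi f(s)\,,\qquad f(s)=e^s-1-s\,,
\label{eq:C3}
\end{equation}
valid for all real $s$. Choose any $\eta_t\in[0,1]$ at each defect. Set $\nu_t=\pm q\eta_t$ at defects and $\nu_t=0$ elsewhere. We apply Eq.(\ref{eq:C3}) at $t$ with $s_t=\nu_t-q\nu_{t'}$, where $t'$ is the parent of $t$, and with $s_t=\nu_t$ at the top.

The linear contributions sum to
\[
\sum_{\rm defects}\nu_t\Big[(x_t-\xi_I)-q\sum_c(x_c-\xi_c)\Big]=q^2\xi_I\sum_{\rm defects}\eta_tR_t\,.
\]
Since $s_t$ lies between $\nu_t$ and $-q\nu_{t'}$, we have $f(s_t)\le f(\nu_t)+f(-q\nu_{t'})$. The power series of $f$ gives $f(s)\le s^2/(2(1-q/3))$ for $|s|\le q$. Finally, $\sum_c\xi_c\le\xi_I(b+R_t)$. Collecting these bounds,
\begin{eqnarray}
\frac W{q^2\xi_I}&\ge&\sum_{i_t\ge1}\Gamma_t+\zeta\vartheta\sum_{i_t\le-1}|i_t|\,,\nonumber\\
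\Gamma_t&=&\eta_tR_t-\frac{\eta_t^2\,(1+q+q^2R_t)}{2(1-q/3)}-\zeta\vartheta\,i_t\,.
\label{eq:C4}
\end{eqnarray}

\noindent\underline{$\bm{k\ge5,\;\vartheta\le1/6:}$}

\noindent Here $q<0.21$, $\zeta\vartheta\le(31/6)^2/120<0.2225$ and $R_t\ge5i_t/6$. Take $\eta_t=2/3$, so that $\eta_t^2/(2(1-q/3))<0.24$. Then
\[
\Gamma_t\ge0.656\,R_t-0.2904-0.2225\,i_t\ge0.324\,i_t-0.2904>0.03\,.
\]
Eq.(\ref{eq:lock}) follows, with $\delta=q^2\xi_I\min(0.03,\zeta\vartheta)$.\newline

\noindent\underline{$\bm\theta$ {\bf fixed as} $\bm{k\to\infty}${\bf, lower bound on} $\bm{\sigma:}$}

\noindent Constants from here on depend only on $\vartheta$. For a defect put
\[
\alpha_t=\min\Big(1,\frac{k_t-\ell_t}k\Big)\,,\qquad\eta_t=1-\alpha_t\vartheta\,,
\]
and define $\Delta(\alpha)=\vartheta-\frac12(1-\alpha\vartheta)^2$. Eq.(\ref{eq:C2}) gives $R_t=i_t-\alpha_t\vartheta+O(i_t/k)$, and so
\[
\Gamma_t=-\Delta(\alpha_t)+(i_t-1)(\eta_t-\vartheta)+O(i_t/k)\,.
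\]
As $\eta_t-\vartheta\ge1-2\vartheta>0$, there is a constant $K>0$ such that, for large $k$,
\[
\Gamma_t\ge\frac{i_t}k-\Delta(\alpha_t)-\frac Kk\,.
\]
The function $\Delta$ increases on $[0,1]$, and $\Delta(1)<0$ precisely when $\vartheta<2-\sqrt3$. In that case $W\ge0$ for all large $k$, whence $\sigma=\sigma_k$ and $\kappa=\kappa_k$.

In general
\[
\frac{\Delta(\alpha)}\alpha=\vartheta-\frac{1-2\vartheta}{2\alpha}-\frac{\alpha\vartheta^2}2
\]
is largest on $(0,1]$ at $\alpha^*=\min(1,\sqrt{1-2\vartheta}/\vartheta)$. The positive part of this maximum is the function $\gamma$ of Eq.(\ref{eq:gamma}). Because $\Delta(0)<0$, the quantity $\Delta(\alpha)+K/k$ is negative on a fixed interval $[0,\alpha_0]$, with $\alpha_0>0$, once $k$ is large. With $K'=K/\alpha_0$ we then have $\Delta(\alpha)+K/k\le\alpha(\gamma+K'/k)$ on all of $[0,1]$.

Let $B$ have $n_I$ non-leaf terms, and put $A=\sum|k_t-k|$. Then $kn_I\le|B|+A$, and $\sum\alpha_t\le n_I/k$. For large $k$, Eq.(\ref{eq:C4}) gives
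\[
\frac W{q^2\xi_I}\ge\frac Ak-\Big(\gamma+\frac{K'}k\Big)\frac{|B|+A}{k^2}\ge-\Big(\gamma+\frac{K'}k\Big)\frac{|B|}{k^2}\,.
\]
Since $q^2\xi_I=k^{-2}+O(k^{-3})$, we obtain $\sigma\ge\sigma_k-\gamma k^{-4}-O(k^{-5})$.\newline

\noindent\underline{$\bm\theta$ {\bf fixed as} $\bm{k\to\infty}${\bf, upper bound on} $\bm{\sigma:}$}

\noindent If $\gamma=0$ the caterpillar suffices. Otherwise take a long $k$-ary caterpillar, and at each term of its path replace one leaf by a defect with $k\pm1$ children. Let $\lfloor\alpha^*(k-1)\rfloor$ of these children have $k$ leaves each, and let the rest be leaves. Give all leaves the load $\xi_L$.

A parent of $k$ leaves has load $\xi_I+q(\xi_L-\xi_I)=\xi_I+O(k^{-2})$. By Eq.(\ref{eq:C2}), a defect has load $\xi_I\pm(1-\alpha^*\vartheta)/k+O(k^{-2})$. This differs from $\xi_L$ by $O(k^{-1})$, so the loads along the path are $\xi_I+O(k^{-2})$, uniformly in its length. Each term of the path, with the structure hanging from it, accounts for $\alpha^*k^2+O(k)$ terms. Its contribution to $W$ in Eq.(\ref{eq:C1}) is
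\[
\frac{(1-\alpha^*\vartheta)^2}{2k^2}-\frac\vartheta{k^2}+O(k^{-3})=-\frac{\alpha^*\gamma}{k^2}+O(k^{-3})\,.
\]
Hence $\sigma\le\sigma_k-\gamma k^{-4}+O(k^{-5})$. As $\kappa/\kappa_k=(1-\sigma)/(1-\sigma_k)$ and $\sigma_k=O(k^{-3})$, the two bounds on $\sigma$ together give Eq.(\ref{eq:largek}).

\begin{thebibliography}{99}
\bibitem{Ashburner} M. Ashburner {\it et al.}, Gene Ontology: tool for the unification of biology, Nature Genetics 25 (2000) 25--29.
\bibitem{Ranganathan} S.R. Ranganathan, Colon Classification, Madras Library Association, 1933.
\bibitem{Kalankesh} L.R. Kalankesh, R. Stevens, A. Brass, The language of gene ontology: a Zipf's law analysis, BMC Bioinformatics 13 (2012) 127.
\bibitem{Tibely} G. Tib\'ely, P. Pollner, T. Vicsek, G. Palla, Ontologies and tag-statistics, New J. Phys. 14 (2012) 053009.
\bibitem{HB} D.C. Hoyle, A. Brass, Statistical mechanics of ontology based annotations, Physica A 442 (2016) 284--299; arXiv:1605.05402.
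\bibitem{Chi} E.H. Chi, T. Mytkowicz, Understanding the efficiency of social tagging systems using information theory, Proc. 19th ACM Conference on Hypertext and Hypermedia (2008) 81--88.
\bibitem{Clark} W.T. Clark, P. Radivojac, Information-theoretic evaluation of predicted ontological annotations, Bioinformatics 29 (2013) i53--i61.
\bibitem{Alterovitz} G. Alterovitz {\it et al.}, Ontology engineering, Nature Biotechnology 28 (2010) 128--130.
\bibitem{Ferrer} R. Ferrer i Cancho, R.V. Sol\'e, Least effort and the origins of scaling in human language, Proc. Natl. Acad. Sci. USA 100 (2003) 788--791.
\bibitem{Cover} T.M. Cover, J.A. Thomas, Elements of Information Theory, Wiley, 1991.
\bibitem{Golomb} S.W. Golomb, The limiting behavior of the Z-channel, IEEE Trans. Inform. Theory 26 (1980) 372.
\bibitem{Muroga} S. Muroga, On the capacity of a discrete channel. I, J. Phys. Soc. Japan 8 (1953) 484--494.
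\bibitem{Tse} D. Tse, R. Yates, Fading broadcast channels with state information at the receivers, arXiv:0904.3165 (2009).
\bibitem{Bak} P. Bak, Commensurate phases, incommensurate phases and the devil's staircase, Rep. Prog. Phys. 45 (1982) 587--629.
\end{thebibliography}

\end{document}
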